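# The Price of Local Minima in PAC-Bayesian Learning of Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

The PAC-Bayes bound of a linear classifier is non-convex, yet it is minimized in practice by a single gradient descent. We determine what this costs for the RBF kernel when the bound also selects the bandwidth. Every stationary point with empirical Gibbs risk at most 1/2 leads to the minimax rate, up to logarithmic factors, if the Hölder smoothness of the regression function is at most 1. For inputs with a bounded density, the same holds up to smoothness 2. Both thresholds are sharp: beyond them, gradient flow from the prior can be trapped and its rate stops improving.

## 1. Introduction

A risk bound that can be evaluated on the training set can also serve as a training objective. Germain et al. (2009) built their algorithm PBGD1 on this idea, using the Gaussian posteriors of Langford and Shawe-Taylor (2003). For each bandwidth of an RBF kernel, PBGD1 runs one descent on the PAC-Bayes bound, and it keeps the solution with the smallest bound. The use of a single run rests on the empirical observation that the objective usually seemed to have one local minimum. We ask how much risk can be lost by stopping at a local minimum.

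The loss could be large. The probit loss is flat at both ends, so an example misclassified with a large margin has almost no effect on the gradient. A stationary point might therefore give up on a whole region of the input space.

Existing analyses do not address this possibility. The consistency theorem of McAllester and Keshet (2011) concerns global minimizers of the regularized probit loss. Thiemann et al. (2017) give conditions under which a relaxed PAC-Bayes bound can be globally minimized, but for unrestricted posteriors on a finite set. The known rates for Gaussian kernel machines use convex losses (Steinwart & Scovel, 2007; Hamm & Steinwart, 2021). The closest works study stationary points of non-convex empirical risks (Mei et al., 2018; Foster et al., 2018). Their classification results assume a well-specified linear model and depend on a lower bound for the slope of the link function, which here would be exponentially small. Diakonikolas et al. (2020) handle a sigmoidal loss when the target is a halfspace and the marginal is well behaved.

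In this paper, we find the worst-case rate of PBGD1 on Hölder classes. Let $m$ be the sample size, $n$ the input dimension and $s$ the smoothness of the regression function. Put $\kappa=1$ for arbitrary input distributions and $\kappa=2$ for those with a bounded density. Up to logarithmic factors, the rate is
$$m^{-s'/(2s'+n)},\qquad s'=\min(s,\kappa).$$

The upper bound holds whichever stationary points are found, provided that their empirical Gibbs risk is at most 1/2. It needs no validation set and no knowledge of $s$, and it applies to the value of the bound as well as to the risk. For $s\le\kappa$, no learner has a better exponent. For $s>\kappa$, we prove the matching lower bound with a linear regression function. On those distributions, when $n\ge3$, the global minimizer of the same bound is better by a power of $m$.

## 2. Stationary Points of the PAC-Bayes Bound

Let $D$ be a distribution on $\mathcal X\times\{-1,+1\}$, where $\mathcal X=[-1,1]^n$, and let $S$ consist of $m\ge3$ independent examples $(x_i,y_i)$. We write $\mathbf E$ and $\mathbf E_S$ for true and empirical means. Define
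$$\beta(x)=\mathbf E[y\mid x],\qquad \sigma=\operatorname{sgn}\beta,\qquad R^*=\tfrac12\mathbf E(1-|\beta|).$$
Thus $R^*$ is the Bayes risk.

For a bandwidth $\gamma$ in $\Gamma=\{2^{-j}:0\le j\le\log_2m\}$, let $k_z(x)=\exp(-|x-z|^2/2\gamma^2)$. We identify a weight vector $w$ with the function $w(x)=\langle w,k_x\rangle$, and put $h_w=\operatorname{sgn}w$. Let $\varphi$ be the standard normal density and $\Phi$ its upper tail. The Gaussian posterior centered at $w$ has true and empirical Gibbs risks
$$G(w)=\mathbf E\,\Phi(yw(x)),\qquad G_S(w)=\mathbf E_S\,\Phi(yw(x)).$$
Since $\Phi(ya)=\frac12+y(\Phi(a)-\frac12)$, we have
$$G(w)-R^*=\mathbf E\,|\beta|\Phi(\sigma w)\ \ge\ \tfrac12\big(R(h_w)-R^*\big),\tag{1}$$
where $R$ is the misclassification risk.

Fix $\delta\in(0,1/4)$ and put $\ell=\ln(m/\delta)$. Let $L=\ln(|\Gamma|\xi(m)/\delta)$, where $\xi(m)=\sum_{j=0}^m\binom mj(j/m)^j(1-j/m)^{m-j}$. Then $1\le L\le3\ell$. With kl denoting binary relative entropy, the bound $B(w)$ is the solution in $(G_S(w),1)$ of
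$$\mathrm{kl}(G_S(w),B(w))=u(w),\qquad u(w)=\frac{\|w\|^2/2+L}{m}.$$

We use the PAC-Bayes theorem in the following form (Seeger, 2002; Maurer, 2004; Germain et al., 2009, Corollary 2.1). For any fixed $\{0,1\}$-valued loss, with probability at least $1-\delta$, the empirical and true Gibbs losses $d_S,d$ satisfy
$$\mathrm{kl}(d_S(w),d(w))\le u(w)\quad\text{for all }\gamma\in\Gamma\text{ and all }w.\tag{2}$$
For the misclassification loss this gives $G\le B$.

By Equation (5) of Germain et al. (2009), $-\nabla B(w)$ is a positive multiple of $C\Psi-w$, where
$$C=\ln\frac{B(1-G_S)}{G_S(1-B)}>0,\qquad \Psi=\sum_{i=1}^m y_i\,\varphi(w(x_i))\,k_{x_i}.$$
Both $C$ and $\Psi$ depend on $w$.

We call $w$ a *candidate* if it is stationary, that is $w=C\Psi$, and $G_S(w)\le1/2$. The second condition holds whenever $B(w)\le B(0)$. An *execution* of PBGD1 picks one candidate for each $\gamma\in\Gamma$, by any rule, and returns the one with the smallest bound.

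The symbol $\lesssim$ hides constants that depend only on $n$ and on the class parameters $s,H$ introduced below. The symbol $\tilde O$ also hides powers of $\ell$.

The first lemma is deterministic. It shows that the gradient at a candidate has a universal size limit, much as it does for the square-root lasso (Belloni et al., 2011).

**Lemma 2.1.** *Let $w$ be a candidate, and put $\Delta=B-G_S$ and $T=\mathbf E_S[y\,w\,\varphi(w)]$. Then*
$$\|\Psi\|\le\tfrac12\sqrt m,\qquad \|w\|\lesssim\ell\sqrt m,\qquad \min(C,1)\,B\le4\Delta,\qquad \Delta\lesssim\ell\big(T+\sqrt{\ell/m}\big).$$

*Proof.* Write $q=G_S$ and $p(\tau)=qe^\tau/(1-q+qe^\tau)$. Then $p(0)=q$, $p(C)=B$ and $p'=p(1-p)\le1/4$. Differentiating $\mathrm{kl}(q,p(\tau))$ gives
$$u=\int_0^C(p(\tau)-q)\,d\tau\le C^2/8.\tag{3}$$
Hence $\|\Psi\|=\|w\|/C\le\sqrt m/2$ and $L/(mC)\le\sqrt{L/m}$. Also $\|w\|^2=C\langle w,\Psi\rangle=CmT$, so
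$$u=CT/2+L/m.\tag{4}$$

We next bound $C$. We have $T\le\varphi(1)<1/4$, and the integrand in (3) is at least $1/4$ for $\tau\ge\ln(3/q)$. Comparing (3) with (4) gives $C\le2\ln(3/q)+8L/m$. Let $a=\min_iy_iw(x_i)$. If $a\le1$, then $q\ge\Phi(1)/m$. If $a>1$, then $a\le\|w\|\le Cm\varphi(a)$, so
$$q\ge\frac{\Phi(a)}m\ge\frac{\varphi(a)}{2am}\ge\frac1{2Cm^2}.$$
In both cases $C\lesssim\ell$, which gives the second claim.

The third claim follows from $\frac12\min(C,1)\le1-e^{-C}=\Delta/(B(1-q))$.

For the last claim, let $h=\min(C,2)/2$. Since $|(\ln p')'|\le1$,
$$p(C)-p(C-h)\le e\,[p(C-h)-p(C-2h)]\le e\,[p(C-h)-q].$$
Thus $p(C-h)-q\ge\Delta/4$, and (3) gives $u\ge h\Delta/4$. Equivalently, $\Delta\le4\max(C,2)\,u/C$. Now use (4). □

## 3. Specialization to the RBF Kernel

### 3.1. Uniform deviations

Let $\mathcal W$ be a ball about $0$ of radius $c\,\ell\sqrt m$, with $c\ge1$ large enough that it contains every candidate. Put $r=\gamma\sqrt{2\ell}$, so that $k_z(x)\le1/m$ when $|x-z|\ge r$.

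Let $N(A)$ be the largest size of a $\gamma$-separated subset of $A$. For any $\gamma$-separated set $Z$, counting points in concentric shells gives
$$\sup_x\sum_{z\in Z}k_z(x)\lesssim1,\qquad\text{and hence}\qquad\Big\|\sum_{z\in Z}\pm k_z\Big\|^2\lesssim|Z|.\tag{5}$$

The next lemma rests on the small metric entropy of the Gaussian kernel, which is well known (Zhou, 2002).

**Lemma 3.1.** *There is $\Lambda=c\,\ell^{n+1}$, with $c=c(n)\ge1$, such that for each $\gamma\in\Gamma$ each of the following statements holds with probability at least $1-\delta/(10m)$.*

*(a) For all $w\in\mathcal W$ and $z\in\mathcal X$, with $g_z=\varphi(w)k_z$,*
$$\big|\Psi(z)-m\mathbf E[\beta g_z]\big|\le\sqrt{\Lambda\,m\mathbf E[g_z^2]}+\Lambda.$$

*(b) Fix $v:\mathcal X\to[-1,1]$ vanishing outside $A$, and a 1-Lipschitz $\psi:\mathbb R\to[-1,1]$. For all $w\in\mathcal W$,*
$$\big|\mathbf E_S[y\,v\,\psi(w)]-\mathbf E[\beta\,v\,\psi(w)]\big|\le\sqrt{\Lambda N(A)/m}.$$

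*Proof.* Fix $z$ and put $\zeta=(x-z)/\gamma$. The kernel has the feature map
$$x\mapsto\big(e^{-|\zeta|^2/2}\zeta^{\otimes j}/\sqrt{j!}\big)_{j\ge0}.$$
The components with $j>J$ have total squared norm $\Pr(\mathrm{Poisson}(|\zeta|^2)>J)\le e^{2|\zeta|^2-J}$. For some $J=O(\ell)$, dropping them changes each $w\in\mathcal W$ by at most $1/(2m)$ on the ball $|x-z|\le r$. The remaining components span at most $(J+1)^n$ dimensions. The restriction of $\mathcal W$ to this ball therefore has a uniform $1/m$-net of log-cardinality $O(\ell^{n+1})$.

For (b), partition $A$ into at most $N(A)$ cells of radius at most $\gamma$. Apply Hoeffding's inequality and a union bound to the product of their nets.

For (a), round $z$ to a $\gamma/m$-net of $\mathcal X$, set $g_z$ to zero outside the ball of radius $r$, and round $w$ on that ball. Each $g_z$ is then uniformly within $3/m$ of one of $\exp(O(\ell^{n+1}))$ fixed functions bounded by 1. Apply Bernstein's inequality and a union bound. In both parts, enlarging $c$ absorbs the rounding errors. □

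The whole paper uses at most five instances of this lemma per bandwidth. They hold together with probability at least $1-\delta/2$.

### 3.2. A guarantee for every candidate

Let $\mathcal X_0$ be the support of the input distribution. Call $x\in\mathcal X_0$ *clear* if $\beta(x)\ne0$ and $|\beta(x')-\beta(x)|\le|\beta(x)|/2$ for every $x'\in\mathcal X_0$ within distance $2r$ of $x$. Define
$$b(\gamma)=\mathbf E\big[|\beta(x)|\,I(x\text{ is not clear})\big],\qquad N_\gamma=N(\mathcal X_0).$$

**Theorem 3.1.** *For any $D$, with probability at least $1-\delta$, every $\gamma\in\Gamma$ and every candidate $w$ satisfy*
$$B(w)-R^*\ \lesssim\ \ell^{3(n+2)/2}\Big(b(\gamma)+\sqrt{N_\gamma/m}\Big).$$

*Proof.* Write $N=N_\gamma$ and $\eta=b(\gamma)+\sqrt{\Lambda N/m}$. It suffices to prove $B-R^*\lesssim\Lambda\ell^{3/2}\eta$. We may assume $\Lambda N\le m$ and $R^*\le B$, since the claim is otherwise trivial.

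Put $M(z)=m\mathbf E[g_z]$. Suppose that $x$ is clear and $|z-x|\le r$. Every $x'\in\mathcal X_0$ within $r$ of $z$ has $\sigma(x)\beta(x')\ge|\beta(x)|/2$, and the other points contribute at most $\varphi(0)$ to $M(z)$. Since $g_z^2\le g_z$, Lemma 3.1(a) gives
$$\sigma(x)\Psi(z)\ \ge\ \tfrac12|\beta(x)|M(z)-\sqrt{\Lambda M(z)}-2\Lambda.\tag{6}$$

*Step 1: little signal remains at small margins.* Take a maximal $\gamma$-separated set $Z\subseteq\mathcal X_0$, and partition $\mathcal X_0$ into cells of radius at most $\gamma$ around its points. The cells with no clear point contribute at most $b(\gamma)$ to $\mathbf E|\beta|\varphi(w)$.

In each other cell, choose a clear point $x_z$. On that cell, $|\beta|\le\frac32|\beta(x_z)|$ and $k_z\ge e^{-1/2}$, so its contribution is $\lesssim|\beta(x_z)|M(z)/m$. By (5), $\sum_zM(z)\lesssim m$. Summing (6) over these cells and using Cauchy–Schwarz gives
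$$\sum_z|\beta(x_z)|M(z)\ \lesssim\ \Big\langle\Psi,\sum_z\sigma(x_z)k_z\Big\rangle+\sqrt{\Lambda Nm}+\Lambda N\ \lesssim\ \sqrt{\Lambda Nm}.$$
The last step uses (5) and $\|\Psi\|\le\sqrt m/2$. Therefore
$$\mathbf E|\beta|\varphi(w)\lesssim\eta.\tag{7}$$

*Step 2: the bound is close to the empirical risk.* Every real $a$ satisfies $|a|\varphi(a)\le\sqrt{2\ell}\,(\varphi(a)+1/m)$. By (7) and Lemma 3.1(b) with $\psi(a)=a\varphi(a)$, we get $T\lesssim\sqrt\ell\,\eta$. Lemma 2.1 then gives
$$\Delta\lesssim\ell^{3/2}\eta.\tag{8}$$

*Step 3: the abandoned region costs little.* If $3C\Lambda>1/2$, Lemma 2.1 gives $B\le24\Lambda\Delta$, and (8) finishes the proof. So assume $3C\Lambda\le1/2$.

We split $G-R^*=\mathbf E|\beta|\Phi(\sigma w)$ into three parts. The points that are not clear contribute at most $b(\gamma)$. The points with $\sigma w\ge-1$ contribute $O(\eta)$ by (7), because $\Phi\le4\varphi$ on $[-1,\infty)$.

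There remains the set $A$ of clear points with $\sigma w<-1$. For $x\in A$, take $z=x$ in (6), minimize the right side over $M$, and use $w=C\Psi$. This gives
$$-1>\sigma(x)w(x)\ge-3C\Lambda/|\beta(x)|.$$
Thus $|\beta|\le3C\Lambda\le1/2$ on $A$, and so $R^*\ge\Pr(A)/4$. The contribution of $A$ is at most
$$3C\Lambda\Pr(A)\le12\Lambda CR^*\le12\Lambda CB\le48\Lambda\Delta.$$

Finally, $|G_S-G|\le\eta$ by Lemma 3.1(b) with $\psi=\Phi-\frac12$. Insert these estimates and (8) into $B-R^*=\Delta+(G_S-G)+(G-R^*)$. □

On the event (2), the global minimum of $B$ is at least $R^*$. Theorem 3.1 therefore also bounds how far any candidate lies above the global minimum.

### 3.3. Rates on Hölder classes

Fix $H\ge2$. Let $\mathcal P_1(s)$ be the set of distributions for which the partial derivatives of $\beta$ of order at most $j=\lceil s\rceil-1$ are bounded by $H$ on $\mathcal X$, and those of order $j$ are $(s-j)$-Hölder with constant $H$. Let $\mathcal P_2(s)\subset\mathcal P_1(s)$ contain those whose inputs have a density bounded by $H$.

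**Corollary 3.1.** *Let $\kappa\in\{1,2\}$, $D\in\mathcal P_\kappa(s)$ and $s'=\min(s,\kappa)$. With probability at least $1-2\delta$, the output $w$ of every execution of PBGD1 satisfies*
$$\tfrac12\big(R(h_w)-R^*\big)\ \le\ B(w)-R^*\ \le\ \tilde O\big(m^{-s'/(2s'+n)}\big).$$

*Proof.* The first inequality follows from (1) and (2). For the second, we may assume $s=s'$, because the classes are nested up to constants. We claim that $b(\gamma)\lesssim\ell r^s$.

If $s\le1$, every point that is not clear has $|\beta|\lesssim r^s$, and the claim follows.

Now let $1<s\le2$, so that the density is bounded. A point that is not clear has $|\beta|\lesssim r|\nabla\beta|+r^s$. Those with $|\nabla\beta|\le r^{s-1}$ contribute $O(r^s)$. Group the others into $O(\ell)$ sets $A_\theta$ on which $\theta<|\nabla\beta|\le2\theta$, where $\theta\ge r^{s-1}$. On $A_\theta$ we have $|\beta|\lesssim r\theta$.

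Partition $\mathcal X$ into cubes whose side $h$ is comparable to a sufficiently small constant times $\theta^{1/(s-1)}$. On a cube that meets $A_\theta$, some partial derivative of $\beta$ has constant sign and magnitude at least $\theta/(2\sqrt n)$. Within that cube, each line in the corresponding direction meets $A_\theta$ in length $O(r)$. Hence $\Pr(A_\theta)\lesssim r/h$, and $A_\theta$ contributes at most a constant times
$$r^2\theta/h\ \lesssim\ r^2\theta^{(s-2)/(s-1)}\ \le\ r^s.$$
This proves the claim.

Since $N_\gamma\lesssim\gamma^{-n}$, the result follows from Theorem 3.1 at a bandwidth within a factor 2 of $m^{-1/(2s+n)}$. The selected bound is no larger than the bound at that bandwidth. □

The minimax expected excess risk on these classes has order $m^{-s/(2s+n)}$ (Yang, 1999; Audibert & Tsybakov, 2007). Taking $\delta=1/(4m)$, we see that PBGD1 attains it up to logarithmic factors when $s\le\kappa$, even if an adversary chooses the candidates.

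## 4. Limits of Gradient Descent

We now show that the thresholds 1 and 2 belong to the algorithm and are not artifacts of the analysis. Write $x^{(1)}$ for the first coordinate of $x$. By *gradient flow* we mean the solution of $\dot w=-\nabla B(w)$ with $w(0)=0$.

**Theorem 4.1.** *Fix $n\ge1$, $\delta$ and $\kappa\in\{1,2\}$. There is a constant $c$ with the following property. For every large $m$, some distribution with $\beta(x)=x^{(1)}/2$ belongs to $\mathcal P_\kappa(s)$ for all $s$ and satisfies both statements below with probability at least $1-3\delta$.*

*(i) If PBGD1 uses a limit point of gradient flow at each bandwidth, its output satisfies*
$$R(h_w)-R^*\ \ge\ \ell^{-c}\,m^{-\kappa/(2\kappa+n)}.$$
*The same holds for some execution that uses only local minima of $B$.*

*(ii) At bandwidth 1, $\min_wB(w)-R^*$ is at most $\tilde O(m^{-(n+1)/(3n+6)})$ if $\kappa=1$, and at most $\tilde O(m^{-1/3})$ if $\kappa=2$.*

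*Proof.* Put
$$\gamma_0=m^{-1/(2\kappa+n)},\qquad \varepsilon=\gamma_0^\kappa=\sqrt{\gamma_0^{-n}/m}.$$
By Corollary 3.1, there is a constant $a$ such that, for large $m$ and any distribution in $\mathcal P_\kappa(\kappa)$, every execution has $B-R^*\le e_0:=\ell^a\varepsilon$ on the event of that corollary. Define
$$\gamma_1=\gamma_0\ell^{-2a-1},\qquad t=\gamma_1\ell^{-2},\qquad \mu=t^{\kappa-1}/2.$$
Thus $\mu t$ and $\varepsilon$ agree up to powers of $\ell$.

The input is uniform on a block $U$ with probability $1-\mu$, and uniform on a thin strip $V$ with probability $\mu$, where
$$U=[\tfrac12,1]\times[0,1]^{n-1},\qquad V=\begin{cases}[-t,3t]\times\{0\}^{n-1}&\text{if }\kappa=1,\\ [-t,3t]\times[0,1]^{n-1}&\text{if }\kappa=2.\end{cases}$$
For $\kappa=2$ the density is at most 2. We will show that descent labels almost all of $V$ positive, although a quarter of it has $\beta<0$.

We use Lemma 3.1, two instances of (2), and two Hoeffding bounds with deviation $\sqrt{\ell/m}$. Their total failure probability is at most $3\delta$.

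*Step 1: no execution selects a bandwidth below $\gamma_1$.* Let $w$ be the output, at bandwidth $\gamma$. Then $\frac14\le R^*\le G\le B\le R^*+e_0\le\frac35$. Hence $u\le\ln\frac1{1-B}\le1$ and $u\le\Delta^2/(B(1-B))\le6\Delta^2$.

Put $d=\mathbf E[I_U\Phi(w)]$ and $d_S=\mathbf E_S[I_U\Phi(w)]$. By (1), $d\le4e_0$. These quantities are the Gibbs losses for $I(x\in U,\ h(x)=-1)$, so (2) gives
$$d_S\ln\frac{d_S}{ed}\le\mathrm{kl}(d_S,d)\le u.$$
Consequently $d_S\le e^6d+u/5$. Now compare
$$G_S=\tfrac12+\mathbf E_S[yI_V(\Phi(w)-\tfrac12)]-\tfrac12\mathbf E_S[yI_U]+\mathbf E_S[yI_U\Phi(w)]$$
with $R^*=\frac12-\frac12\mathbf E[|\beta|I_V]-\frac12\mathbf E[\beta I_U]$. Lemma 3.1(b) and Hoeffding's inequality give $G_S\ge R^*-d_S-2\sqrt{\Lambda N(V)/m}$. Therefore
$$\sqrt{u/6}\le\Delta\le(1+4e^6)e_0+u/5+2\sqrt{\Lambda N(V)/m}.$$
Since $u\le\sqrt u$, the term $u/5$ can be absorbed on the left. This yields $\|w\|^2\lesssim me_0^2+\Lambda N(V)$.

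On the other hand, $d\le4e_0$ forces $w\ge1$ on at least half of $U$. The Fourier transform of the kernel is at most $(2\pi\gamma^2)^{n/2}$, so $\int w^2\lesssim\gamma^n\|w\|^2$. Hence
$$\gamma^{-n}\lesssim\ell^{2a}\gamma_0^{-n}+\Lambda N(V).$$
If $\gamma\le\gamma_0$, then $\Lambda N(V)\lesssim\Lambda(t+\gamma)\gamma^{-n}=o(\gamma^{-n})$. It follows that $\gamma\ge\gamma_1$ for large $m$.

*Step 2: a trapping set.* Fix $\gamma\in\Gamma$ with $\gamma\ge\gamma_1$. Let $w^\circ=3\sqrt\ell\sum_zk_z$, summed over a maximal $\gamma$-separated subset of $\mathcal X$. By (5),
$$\sqrt{2\ell}\le w^\circ\lesssim\sqrt\ell\ \text{ on }\mathcal X,\qquad\|w^\circ\|=\tilde O(\varepsilon\sqrt m).$$
Call $z,z'\in V$ *twins* if they agree in all coordinates except possibly the first. Put $\rho=1/(50\ell)$ and $\omega=\varepsilon\sqrt m\,t^{-1/4}$. Let $\mathcal T$ be the set of $w$ with $\|w-w^\circ\|\le\omega$ and
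$$|w(z)-w(z')|\le\rho\,\big(w(z)+w(z')+1\big)\quad\text{for all twins }z,z'.\tag{9}$$
This set is closed and convex, lies in $\mathcal W$, and has $0$ in its interior.

Let $w\in\mathcal T$. Since $|\beta|\le1/2$, Lemma 3.1(b) gives $G_S\in[\frac15,\frac45]$. Also $u\lesssim\omega^2/m=o(1)$. By Pinsker's inequality,
$$C\lesssim B-G_S\lesssim\omega/\sqrt m=\tilde O(\mu t^{3/4}).\tag{10}$$

We first check that $C\Psi-w$ points strictly inward when $\|w-w^\circ\|=\omega$. Apply Lemma 3.1(b) with $\psi(a)=a\varphi(a)$, and again with $\psi=\varphi$ and $v$ proportional to $w^\circ$. This gives
$$\tfrac1m\langle\Psi,w-w^\circ\rangle\le\mathbf E[\beta\varphi(w)(w-w^\circ)]+\tilde O(\varepsilon).$$
On $U$ the integrand is at most $\sqrt{2\ell}/m$, because it is positive only where $w>\sqrt{2\ell}$. The strip contributes $O(\mu t\sqrt\ell)$. The right side is thus $\tilde O(\varepsilon)$, and
$$\langle C\Psi-w,\ w-w^\circ\rangle\ \le\ \omega\,\tilde O(\varepsilon\sqrt m)-\omega^2+\omega\|w^\circ\|\ <\ 0.\tag{11}$$

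*Step 3: for $w\in\mathcal T$, the vector $C\Psi$ satisfies (9) with slack.* Fix $z\in V$. We claim that
$$g_z(x)\le2g_z(x')+1/m\quad\text{for all twins }x,x'.\tag{12}$$
This is trivial unless $|w(x)|\le\sqrt{2\ell}$. In that case (9) gives $|w(x)-w(x')|\le4\rho\sqrt\ell$, so $\varphi(w(x))/\varphi(w(x'))\le e^{6\rho\ell}=e^{0.12}$. Also $k_z(x)/k_z(x')\le e^{8t^2/\gamma^2}=1+o(1)$. This proves (12).

Put $P(z)=m\mathbf E[|\beta|g_z]$, and recall $M(z)=m\mathbf E[g_z]$. On each segment of twins, the positive and negative parts of $\beta$ have means $9t/16$ and $t/16$. By (12), $g_z$ lies between $g_{\min}$ and $2g_{\min}+1/m$ there, where $g_{\min}$ is its minimum on the segment. Since $\beta\ge1/4$ on $U$, integration gives
$$m\mathbf E[\beta g_z]\ge P(z)/2-1,\qquad tM(z)\le4P(z)+1.\tag{13}$$

We also have
$$m\mathbf E[g_z^2]\ \lesssim\ \frac{P(z)+1}\mu+\frac{(P(z)+1)^2}{t^2m}.$$
For $\kappa=2$ this follows from $g_z^2\le g_z$ and (13). For $\kappa=1$, the block contributes at most $4P(z)$, while $V$ is a single segment of mass $1/2$ on which $g_z\lesssim(P(z)+1)/(tm)$.

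The quantity $t^2m$ grows as a power of $m$. Lemma 3.1(a) and the arithmetic–geometric mean inequality therefore give
$$\big|\Psi(z)-m\mathbf E[\beta g_z]\big|\le\rho P(z)/8+\tilde O(1/\mu).\tag{14}$$
With (13), this implies
$$\Psi(z)\ge P(z)/4-\tilde O(1/\mu).\tag{15}$$

Let $z,z'$ be twins. If $x$ is within $r$ of either, then $|\ln k_z(x)-\ln k_{z'}(x)|\lesssim t\sqrt\ell/\gamma=o(\rho)$. Otherwise both kernel values are at most $1/m$. So $|k_z-k_{z'}|\le\frac\rho8(k_z+k_{z'})+1/m$ everywhere. Using (14) and then (15),
$$|\Psi(z)-\Psi(z')|\le\tfrac\rho4\big(P(z)+P(z')\big)+\tilde O(1/\mu)\le\rho\big(\Psi(z)+\Psi(z')\big)+\tilde O(1/\mu).$$
Multiply by $C$. By (10), the last term becomes $\tilde O(t^{3/4})\le\rho/2$. Hence $C\Psi$ satisfies (9) with $1$ replaced by $1/2$.

*Step 4: descent stays in the trap.* By Step 3 and (11), for every $w\in\mathcal T$ and all small $\theta>0$, the point $w+\theta(C\Psi-w)$ lies in the interior of $\mathcal T$.

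The standard invariant-set argument now applies. If gradient flow first reached the boundary of $\mathcal T$, a supporting functional at that point would have a non-negative derivative along the flow. The inward condition makes this derivative negative, so the flow stays in $\mathcal T$. It also stays in the finite-dimensional span of the $k_{x_i}$. It therefore has limit points, and they are candidates in $\mathcal T$.

Moreover, $\mathcal T$ is weakly compact and $B$ is weakly lower semicontinuous, so $B$ attains a minimum on $\mathcal T$. The minimizer is stationary, since otherwise $C\Psi-w$ would be a feasible descent direction. By the inward condition it is then interior. It is thus a local minimum of $B$, and it is a candidate because its bound is at most $B(0)$.

*Step 5: every candidate in the trap errs on the strip.* Let $Z$ be a maximal $\gamma$-separated subset of $V$. Then $|Z|\lesssim\gamma_1^{1-n}=\tilde O(tm\varepsilon^2)$. By (13) and (15), $tM(z)\le16\Psi(z)+\tilde O(1/\mu)$. Sum over $Z$, and use (5) and $\|\Psi\|\le\sqrt m/2$:
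$$tm\,\mathbf E[I_V\varphi(w)]\ \lesssim\ \sqrt{m|Z|}+|Z|\,\tilde O(1/\mu)\ =\ \tilde O(m\varepsilon\sqrt t).$$
Thus $\mathbf E[I_V\varphi(w)]=\tilde O(\mu\sqrt t)=o(\mu)$.

Taking $z=z'$ in (9) shows that $w\ge-1/2$ on $V$. Hence $w>0$ on all but a vanishing fraction of $V$. One eighth of $V$ has $\beta\le-t/4$, so $R(h_w)-R^*\gtrsim\mu t$. Together with Steps 1 and 4, this proves (i). For the execution made of local minima, we use global minimizers at the bandwidths below $\gamma_1$.

*Step 6: the global minimum.* At bandwidth 1, the function $w(x)=\lambda x^{(1)}e^{-|x|^2/2}$ has norm $\lambda$. The density of $x^{(1)}$ is $O(\mu/t)$, so (1) gives
$$G(w)-R^*\lesssim\frac\mu t\int_0^\infty\tau\,\Phi(\lambda e^{-n/2}\tau)\,d\tau\lesssim\frac{\mu}{t\lambda^2}.$$
The inequalities of Hoeffding and Pinsker give $B(w)-G(w)\lesssim(\lambda+\sqrt\ell)/\sqrt m$. With $\lambda^3=\mu\sqrt m/t$, we obtain $B(w)-R^*\lesssim(\mu/(tm))^{1/3}$, which is (ii). □

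For $n\ge3$, the rate in (ii) is polynomially faster than the rate in (i). For example, with a bounded density in dimension 16, gradient flow has excess risk about $m^{-1/10}$, while the global minimizer certifies an excess of about $m^{-1/3}$. In particular, the bound need not have a unique local minimum.

## 5. Conclusion

We have shown that, up to logarithmic factors, the worst-case rate of PBGD1 with the RBF kernel is $m^{-s'/(2s'+n)}$. Here $s'=\min(s,1)$ for arbitrary input distributions and $s'=\min(s,2)$ for bounded densities. Up to these thresholds, a single descent per bandwidth gives both a nearly minimax classifier and a bound within the minimax rate of the Bayes risk. Beyond them, local minima prevent the algorithm from using the extra smoothness.

The logarithmic factors grow with $n$, so these results do not give numerical guarantees at small sample sizes. The upper bound applies to any optimizer that reaches a candidate. The lower bound covers gradient flow and the worst local minima, and an optimizer taking long steps might leave the trap. We have not determined the threshold for densities that are also bounded below on the whole cube.
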